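# Polarization Kernels Without a Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed at which polar codes approach capacity is usually described by one number attached to the kernel, its scaling exponent. On the binary erasure channel this rests on the scaling assumption: the fraction of unpolarized channels decays like a fixed power of the blocklength $N$, at every erasure probability. We show that the assumption is false for some binary kernels.

For every $\delta>0$ we construct a kernel whose gap to capacity is eventually below $N^{-1/(2+\delta)}$ at almost every erasure probability, but eventually above $N^{-1/4}$ at $1/2$ and on a dense set. On a residual set it has no scaling exponent. At almost every erasure probability the assumed power law fails, even up to constant factors.

For every polarizing binary kernel, we express the worst exponent over erasure channels through the Hausdorff dimension of the unpolarized indices. This exponent is at most twice that of the averaged gap, and our construction shows that the factor two is optimal. A second kernel has no scaling exponent on residual sets of binary symmetric and Gaussian channels. Throughout, codes are designed by the usual union bound.

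**Index Terms:** Polar codes, large kernels, scaling exponent, fractals, Hausdorff dimension

## I. Introduction

A polar code of length $N=\ell^n$ is spanned by rows of $K^{\otimes n}$, where the *kernel* $K$ is an invertible binary $\ell\times\ell$ matrix [1], [2]. On a binary erasure channel (BEC) with erasure probability $z$, every row sees another BEC. Let $Z_n$ be the erasure probability of a uniformly chosen row. The *scaling assumption* states that there is a $\mu$, depending only on $K$, such that
$$
\lim_{n\to\infty}N^{1/\mu}\,\mathbb P(Z_n\in[a,b])\quad\text{exists in }(0,\infty) \tag{1}
$$
for all $z\in(0,1)$ and $0<a<b<1$.

The assumption was introduced for Arıkan's kernel $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ in [3], [4], where it gives $\mu\approx3.627$. It is stated for general kernels in [5, Assumption 1], and it underlies the practice of comparing kernels by their exponents [5], [6]. Without it, one knows that the exponent of $F$ is at most $3.639$ on every BEC [7], and that large random kernels approach the optimal value $2$ [8]. These bounds are uniform in $z$. To our knowledge, no kernel was known whose exponent depends on $z$ or fails to exist.

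We start from Geiger's study of polar codes as subsets of the unit interval [9]. He observed that at $z=(\sqrt5-1)/2$ the periodic path $101010\cdots$ never polarizes [9, Example 4]. He also asked how his fractal picture extends to larger kernels and what it implies at finite blocklengths. A single path is negligible. If many rows of a kernel share a fixed point, however, the unpolarized paths fill a Cantor set, and this set can determine the gap to capacity.

Our main result, Proposition 3, shows that this can happen for a nearly optimal kernel, and that it destroys (1) at *almost every* erasure probability. Proposition 1 identifies what survives on the BEC for all polarizing kernels: the number computed by the standard test-function method is a worst-case exponent, and it is given by a Hausdorff dimension. Proposition 4 shows, with a different kernel, that exponents can also fail to exist on binary symmetric and Gaussian channels. Our kernels are large and specially designed, and we do not claim that (1) fails for $F$.

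## II. Preliminaries for Polarization Kernels

Send $uK$ over $\mathrm{BEC}(z)$, with $u$ uniform. Row $i$ *fails* if $u_i$ is not determined by the output and $u_1,\dots,u_{i-1}$. This happens exactly when the erased positions cover the support of a vector in the coset (row $i$) + span(later rows). Let $g_i(z)$ be the probability of this increasing event. The number of failing rows equals the number of erasures, so $\sum_i g_i(z)=\ell z$. The *dual kernel* $K^*$ is $(K^{-1})^{\mathsf T}$ with its rows reversed. Its row $\ell+1-i$ has the polynomial $1-g_i(1-z)$.

A row is *trivial* if $g_i(z)\equiv z$. We call $K$ *polarizing* if it has a nontrivial row. Its polynomials then include
$$
z^{d}\quad\text{and}\quad 1-(1-z)^{d'}\qquad\text{for some }d,d'\ge2. \tag{2}
$$
To find the first, delete the last row and its supporting column as long as that row has weight one. The second follows by duality. We also use that $g_i'(0)>0$ implies $g_i(z)\ge z$, because then a single erasure causes failure.

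For a word $s\in\{1,\dots,\ell\}^n$, let $p_s:=g_{s_n}\circ\cdots\circ g_{s_1}$. Then $Z_n=p_{b^n}(z)$ for a uniformly random path $b=(b_1b_2\cdots)$. With $Th:=\frac1\ell\sum_i h\circ g_i$, we have $\mathbb E\,h(Z_n)=T^nh(z)$.

For a polarizing kernel, $Z_n$ tends to $1$ with probability $z$ and to $0$ otherwise [2]. If $z<z'$, some path therefore sends $z$ to $0$ and $z'$ to $1$. By continuity,
$$
\{p_s^{-1}(y): s\text{ a word}\}\ \text{ is dense in }[0,1]\text{ for every }y\in(0,1). \tag{3}
$$

**Definition 1 (The Unpolarized Channels).** Following [9], map a path to $f(b):=\sum_n(b_n-1)\ell^{-n}$. Let $\mathcal U(z)$ be the image of the paths along which $Z_n(1-Z_n)$ does not tend to zero. We write $d(\cdot)$ for Hausdorff dimension.

**Definition 2 (Scaling Exponents).** Fix $P_e\in(0,1)$. Let $R_n(z)$ be the largest $|\mathcal F|/N$ over sets $\mathcal F$ of length-$n$ words with $\sum_{s\in\mathcal F}p_s(z)\le P_e$. The *gap* is $\gamma_n(z):=(1-z-R_n(z))^+$. Put
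$$
\overline\mu(z):=\limsup_{n\to\infty}\frac{\ln N}{\ln(1/\gamma_n(z))},\qquad
\underline\mu(z):=\liminf_{n\to\infty}\frac{\ln N}{\ln(1/\gamma_n(z))}.
$$
The scaling exponent *exists* at $z$ if the two agree. Let $\mu_{\max}:=\sup_{0<z<1}\overline\mu(z)$. Define $\mu_{\rm av}$ like $\overline\mu$, with $\int_0^1\gamma_n$ in place of $\gamma_n(z)$. For other channels, use capacity in place of $1-z$ and Bhattacharyya parameters in place of $p_s(z)$.

**Definition 3 (Scaling Law).** For $I=[a,b]$ with $0<a<b<1$, let $P_n(z;I):=\mathbb P(Z_n\in I)$. We say that $z$ *obeys a scaling law on $I$* if there are $c,C,\rho>0$ with $c\rho^n\le P_n(z;I)\le C\rho^n$ for all large $n$.

This is weaker than (1), since no limit is required and $\rho$ may depend on $z$. We write $e(\rho):=-1/\log_\ell\rho$, so that $\rho^n=N^{-1/e(\rho)}$. A set is *residual* if it contains a dense $G_\delta$ set.

**Lemma 1.** *Let $\Delta_n:=\mathbb E[Z_n(1-Z_n)]$ and $\Gamma_n:=\mathbb E[(1-Z_n)\min\{1,NZ_n/P_e\}]$. Then $\Delta_n-2/N\le\gamma_n\le\Gamma_n$. For fixed $z\in(0,1)$ and large $n$, also $\gamma_n\ge N^{-1/2}$, and hence $\gamma_n\ge\Delta_n/3$.*

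*Proof:* For any $\mathcal F$,
$$
1-z-|\mathcal F|/N=\mathbb E[(1-Z_n)1_{\mathcal F^c}]-\mathbb E[Z_n1_{\mathcal F}].
$$
This is at least $\Delta_n-2\mathbb E[Z_n1_{\mathcal F}]$. For $\mathcal F=\{s:p_s(z)\le P_e/N\}$ it is at most $\Gamma_n$. Finally, if $X$ is the number of erasures, then $\sum_{s\in\mathcal F}p_s(z)\ge\mathbb E(X-N+|\mathcal F|)^+$. By the central limit theorem this diverges when $|\mathcal F|\ge N(1-z)-\sqrt N$. ∎

We measure thresholds in the coordinate $x=\ln\frac z{1-z}$. Its length element is $d\omega=dz/(z(1-z))$, and we write $\dot g:=z(1-z)g'$. In this coordinate $g$ becomes a map $G:\mathbb R\to\mathbb R$ with slope $G'=\dot g/(g(1-g))$. Define the *steepness* $\sigma(g):=\inf G'$, and put $S(K):=\sum_i1/\sigma(g_i)$. The chain rule and a change of variables give, for $h\ge0$,
$$
\sigma(g\circ\tilde g)\ge\sigma(g)\sigma(\tilde g),\qquad
\int h\circ g\,d\omega\le\frac1{\sigma(g)}\int h\,d\omega. \tag{4}
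$$

**Lemma 2 (cf. Moore and Shannon [10]).** *Let $g(z)$ be the probability of a nonconstant increasing event of independent bits with means $g^{(j)}(z)$, each a row polynomial. Then $\sigma(g)\ge\min_j\sigma(g^{(j)})$. Every row has $G'\ge1$, and every nontrivial row has $G'>1$ everywhere.*

*Proof:* Let $\pi_j$ be the probability that bit $j$ is pivotal. Then $\dot g=\sum_j\pi_j\dot g^{(j)}$. The Efron–Stein inequality gives $\sum_j\pi_jg^{(j)}(1-g^{(j)})\ge g(1-g)$. Equality requires the indicator of the event to be a sum of functions of single bits, and then it depends on only one bit. ∎

We build kernels by generalized concatenation. Take several kernels, called *blocks*, on disjoint sets of positions. Partition their rows into an ordered list of *bundles*. Each bundle must contain at most one row of each block, and the rows of each block must occur in their original order. Feed each bundle by the outputs of an *outer* kernel of matching size, and order the new inputs bundle by bundle.

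**Lemma 3.** *The result is a kernel. Under independent erasures, its failure probabilities are those of the outer kernels, with each outer output erased independently with the failure probability of the row it feeds.*

*Proof:* The map is a composition of invertible maps. Apply the coset criterion to an input in a given bundle. All earlier bundles are zero, and all later bundles are free. A block whose row in this bundle has value $1$ can be completed to a word supported on the erasures exactly when that row fails. All other blocks can be completed by zeros. Failures in different blocks are independent. ∎

## III. Properties of the Set $\mathcal U$ and of the Exponents

Upper bounds on scaling exponents are usually proved with test functions [5], [7], [8]. The best rate obtainable from a continuous test function is
$$
\rho^*:=\inf\{\rho:\ Th\le\rho h\text{ for some continuous }h:(0,1)\to(0,\infty)\}.
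$$

**Proposition 1.** *For every polarizing binary kernel on the BEC,*
$$
1-\frac1{\mu_{\max}}=\sup_{0<z<1}d(\mathcal U(z))=1+\log_\ell\rho^*.
$$
*Moreover, $\overline\mu(z)=\mu_{\max}$ on a residual set, $\overline\mu(z)\le\mu_{\rm av}$ almost everywhere, and $\mu_{\max}\le2\mu_{\rm av}$.*

*Proof:* See Appendix A. ∎

Thus test functions describe the topologically typical channel. The next result separates it from the channel that is typical for Lebesgue measure. Partition the rows into classes, where class $c$ consists of $m_c$ rows with the same polynomial $g_c$. For $0<\theta\le1$, put
$$
\kappa(\theta):=\Big(\sum_c\frac{(m_c/\ell)^\theta}{\sigma(g_c)}\Big)^{1/\theta}.
$$

**Proposition 2.** *Let $K$ have no trivial row. Suppose that $D$ rows have a common fixed point $z^*\in(0,1)$, with derivatives at most $\Lambda$ there, and that $\kappa(1)<D/\ell$. Then:*

1. *$\mu_{\rm av}\le e(\kappa(1))$.*
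2. *At $z^*$ and on a dense set, $\underline\mu(z)\ge e(D/\ell)$ and $d(\mathcal U(z))\ge\log_\ell D$.*
3. *On a residual set, $\underline\mu(z)\le e(\kappa(1))<e(D/\ell)\le\overline\mu(z)$.*
4. *If also $\kappa(\theta)<D/(\ell\Lambda)$ for some $\theta$, then for each $I$, almost no $z$ obeys a scaling law on $I$.*

*Proof:* See Appendix B. ∎

Part 4 explains how one fixed point affects almost all channels. A scaling law on a set of positive measure would force $P_n$ to decay no faster there than its average does. When rows are repeated, that average can be dominated by rare values of $z$. We detect this with fractional moments, a method familiar from multiplicative cascades [11].

**Example 1.** Take $4^u$ blocks $F^{\otimes2}$ and bundle corresponding rows. Use the identity as outer kernel for the row with polynomial $2z^2-z^4$, and use $F^{\otimes2u}$ for the other three. Call the result $K_u$. It has size $\ell=4^{u+1}$ and is a pruned Arıkan transform of the kind considered in [12].

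One quarter of its rows fix Geiger's point $z^*=(\sqrt5-1)/2$, with $\Lambda=6-2\sqrt5$. Their slope is $G'=4/((1+z)(2-z^2))>3/2$. By duality $S(F^{\otimes2})\le10/3$, so (4) gives
$$
(4\kappa(\theta))^\theta\le\frac23+3\Big(\frac{10}{3\cdot4^\theta}\Big)^u.
$$
For $u\ge13$ we get $\kappa(1)<1/4$, and parts 1–3 apply. For $u\ge150$ we get $4\kappa(0.9)<0.65<1/\Lambda$, and part 4 applies as well.

## IV. Preliminaries for the Main Construction

The kernels of Example 1 polarize slowly. A nearly optimal example needs steep rows, and many of them must share a fixed point exactly. For steepness we use random kernels, as in [8], but we need a bound on the derivative at every $z$.

**Lemma 4.** *For all large $k$ there is a $k\times k$ kernel $A_k$ without trivial rows such that:*

1. *$\sigma(g_i)\ge\sqrt j/(2\ln^2k)$ whenever $j:=\min\{i,k+1-i\}\ge\sqrt k$. In particular, $S(A_k)=S(A_k^*)\le k^{1/2+o(1)}$.*
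2. *If $|i-k/2|\le\sqrt k/\ln k$, then $|g_i(z)-(1-g_i(1-z))|\le1/2$ for all $z$.*

*Proof:* See Appendix C. ∎

The common fixed point comes from the kernel
$$
B:=\begin{bmatrix}1&0&0&0&0\\0&1&0&0&0\\1&0&1&0&0\\1&1&0&0&1\\0&0&1&1&1\end{bmatrix}.
$$
Its third row fails when the erasures contain $\{1,3\}$, $\{2,4\}$, $\{1,4,5\}$ or $\{2,3,5\}$. These are the four paths through a Wheatstone bridge.

**Lemma 5.** *Let $v$ and $y$ be row polynomials and put $w(z):=1-v(1-z)$. Suppose $y(1/2)=1/2$ and $|v-w|\le1/2$ everywhere. Erase the outputs of $B$ independently with probabilities $v,w,w,v,y$. Then the failure probability $h$ of the third row satisfies $h(1/2)=1/2$ and $\sigma(h)\ge\sigma(v)/16$.*

*Proof:* Conditioning on the fifth position gives $h=(1-y)h_0+yh_1$, where
$$
h_0=1-(1-vw)^2\ \le\ h_1=(v+w-vw)^2.
$$
At $z=1/2$ we have $v+w=1$. Hence $h_0+h_1=1$ and $h=1/2$, whatever the value of $v$.

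Since $\sigma(w)=\sigma(v)$, Lemma 2 gives
$$
\dot h\ge\sigma(v)\,[(1-y)h_0(1-h_0)+yh_1(1-h_1)].
$$
At each $z$, either $v,w\le3/4$ or $v,w\ge1/4$. In the first case $1-h_1\ge1/16$, so the bracket is at least $h/16$. In the second case $h_0\ge1/16$, so it is at least $(1-h)/16$. ∎

## V. Kernels Without a Scaling Law

We can now state the main result.

**Proposition 3.** *For every $\delta>0$ there is a polarizing binary kernel with the following properties on the BEC.*

1. *$\mu_{\rm av}<2+\delta$. Hence $2\le\underline\mu(z)\le\overline\mu(z)<2+\delta$ for almost every $z$.*
2. *At $z=1/2$ and on a dense set, $\underline\mu(z)>4$ and $d(\mathcal U(z))>3/4$.*
3. *On a residual set, $\underline\mu(z)<2+\delta$ and $\overline\mu(z)>4$.*
4. *For each $I$, almost no $z$ obeys a scaling law on $I$.*

*Proof:* See Appendix D. ∎

For small $\delta$, this kernel is nearly optimal on almost every BEC, and yet it is worse than $F$ on $\mathrm{BEC}(1/2)$. By Proposition 1, no continuous test function certifies an exponent below $4$ for it. The kernel also shows that the constant in $\mu_{\max}\le2\mu_{\rm av}$ cannot be reduced.

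The dependence on the channel parameter is not special to erasures.

**Proposition 4.** *For every sufficiently large $u$ there is a $\mu_0<u+1$ with the following property. Use $K_u$ on the binary symmetric channels, parametrized by crossover probability, or on the binary-input Gaussian channels, parametrized by signal-to-noise ratio. Then $\overline\mu\le\mu_0$ for almost every parameter, and $\underline\mu\ge u+1$ on a dense set. On a residual set the scaling exponent does not exist.*

*Proof:* See Appendix E. ∎

## VI. Discussion & Outlook

The sets of good and bad channels in [9] have dimension one, regardless of how fast the code approaches capacity. The finite-length information lies in their complement $\mathcal U(z)$, whose dimension can jump on a dense set of channels. The rigorous test-function bounds in the literature remain valid as worst-case bounds. What fails in general is their interpretation as the behavior of every erasure channel.

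It remains to determine which kernels satisfy $\mu_{\rm av}=\mu_{\max}$. For self-similar sets on the line, exponential separation gives uniform bounds on the sets of codings of a point [13]. This suggests that exact coincidences, such as those constructed here, may be the only obstruction. We also do not know whether every kernel has a scaling exponent at almost every $z$, or how small a counterexample to (1) can be.

## Appendix A: Proof of Proposition 1

Put $\rho_d:=\ell^{\sup_z d(\mathcal U(z))-1}$. For $0<\theta\le1$ let $\phi(z):=(z(1-z))^\theta$. The numbers $\sup_z T^n\phi/\phi$ are finite and submultiplicative, so their $n$th roots converge to some $\rho_\theta$.

*Upper bounds.* The set $\mathcal U(z)$ is nonempty, because the rows in (2) can be used to cross $1/2$ infinitely often. Every unpolarized path visits some interval $J=[1/m,1-1/m]$ infinitely often. Covering such paths by the cylinders of their visits gives
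$$
\ell^{d(\mathcal U(z))-1}\le\sup_J\limsup_nP_n(z;J)^{1/n}\le\min\Big\{\rho^*,\ \limsup_n\Delta_n(z)^{1/n}\Big\}. \tag{5}
$$
If $r>\rho_\theta$, choose $n$ with $T^n\phi\le r^n\phi$. Then $h=\sum_{j<n}r^{-j}T^j\phi$ satisfies $Th\le rh$. Hence $\rho_d\le\rho^*\le\rho_\theta$.

*Behavior near the endpoints.* Let $n_0$ and $n_1$ count the rows with $g_i'(0)>0$ and $g_i'(1)>0$, respectively. By (2), both lie strictly between $0$ and $\ell$. We claim that
$$
\rho^*>\max\{n_0,n_1\}/\ell. \tag{6}
$$
Let $a=1/(2\ell)$ and $J_0=[a,1-a]$. Starting at $z\in J_0$, apply the row $z^d$ a total of $j$ times, and then apply any $j^2$ rows. Since $g_i(z)\le\ell z$, the result is below $a$ for large $j$.

Continue with rows satisfying $g_i'(0)>0$ until the value first reaches $a$. It then lies in $J_0$. None of these rows decreases the value, and one of them multiplies it by at least $3/2$. A uniformly random continuation therefore returns within a bounded time with probability at least $1/2$.

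For a fixed large $j$, this gives a prefix-free set $\mathcal S_z$ of words returning to $J_0$. Their lengths are at most some $L$ independent of $z$, and
$$
\sum_{s\in\mathcal S_z}n_0^{-|s|}\ge\tfrac12n_0^{-j}(\ell/n_0)^{j^2}\ge2.
$$
Suppose $Th\le\rho h$, and let $z$ minimize $h$ on $J_0$. Iterating the inequality along $\mathcal S_z$ gives $\sum_{s\in\mathcal S_z}(\ell\rho)^{-|s|}\le1$. Thus $\rho\ge2^{1/L}n_0/\ell$. The same argument applies at the other endpoint, which proves (6).

The limits of $T\phi/\phi$ at $0$ and $1$ are at most $\max\{n_0,n_1\}\ell^{\theta-1}$. For every small $\theta$ there are thus a compact interval $J\subset(0,1)$ and a number $r_0<\rho_\theta$ with $T\phi\le r_0\phi$ outside $J$.

*A measure on $\mathcal U(z)$.* This step adapts Furstenberg's microset argument [14]. Put $M_n:=\max_JT^n\phi$. Splitting at the first visit to $J$ gives
$$
T^m\phi(z)\le C\phi(z)\sum_{j=0}^mr_0^jM_{m-j}. \tag{7}
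$$
Hence $\limsup M_n^{1/n}\ge\rho_\theta$. Fix $r\in(r_0,\rho_\theta)$. The sequence $M_n/r^n$ is unbounded, so infinitely many $n$ satisfy $M_m\le r^{m-n}M_n$ for all $m\le n$.

For such $n$, let $z_n\in J$ attain $M_n$. Give each word $s$ of length $n$ the probability $\ell^{-n}\phi(p_s(z_n))/M_n$. By (7), a prefix $s$ of length $j$ has probability
$$
\ell^{-j}\,T^{n-j}\phi(p_s(z_n))/M_n\le C'(\ell r)^{-j}\phi(p_s(z_n)).
$$
Passing to a subsequence, we obtain $z\in J$ and a probability measure $\nu$ on paths with
$$
\nu(s)\le C'(\ell r)^{-|s|}\phi(p_s(z))\quad\text{for every word }s.
$$
The paths that avoid $J$ from time $t$ to time $j$ have mass at most $C'r^{-j}r_0^{j-t}$, which tends to zero with $j$. So $\nu$-almost every path is unpolarized. The mass distribution principle [15] gives $d(\mathcal U(z))\ge\log_\ell(\ell r)$. Therefore $\rho_d=\rho^*=\rho_\theta$ for all small $\theta$.

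*Conclusion.* Lemma 1 gives $\Delta_n/3\le\gamma_n\le(N/P_e)^\theta T^n\phi$ for large $n$. Using (5) and letting $\theta\to0$, we get $\sup_z\limsup_n\gamma_n(z)^{1/n}=\rho^*$. This is the claimed identity.

For $r<\rho^*$, the set of $z$ with $\Delta_n(z)>r^n$ infinitely often is a $G_\delta$ set. By (5), some $y$ has $\limsup\Delta_n(y)^{1/n}>r$. The set contains all preimages of $y$, because $\Delta_{n+|s|}\ge\ell^{-|s|}\Delta_n\circ p_s$. It is dense by (3). Intersecting over a sequence $r\uparrow\rho^*$ proves the residual statement.

The almost-everywhere statement follows from Markov's inequality and the Borel–Cantelli lemma. Finally, $R_n$ is non-increasing, so $\gamma_n(z+t)\ge\gamma_n(z)-t$ for $0\le t\le\gamma_n(z)$. Thus $\int\gamma_n\ge\gamma_n(z)^2/2$, and $\mu_{\max}\le2\mu_{\rm av}$. ∎

## Appendix B: Proof of Proposition 2

By (4),
$$
\int\Gamma_n\,d\omega\le\kappa(1)^n\,(1+\ln(N/P_e)).
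$$
Together with Lemma 1, this proves part 1.

Call the $D$ rows *resonant*. If $p_s(z)=z^*$, every continuation of $s$ by resonant rows stays at $z^*$. These paths form a set of dimension $\log_\ell D$, and they give $\Delta_n(z)\ge c(D/\ell)^n$. With (3) and Lemma 1, this proves part 2.

For $r>\kappa(1)$, the set where $\Gamma_n<r^n$ infinitely often is a $G_\delta$ set of full measure, hence residual. Letting $r\downarrow\kappa(1)$ and using Proposition 1 proves part 3.

For part 4, fix $I$ and write $P_n:=P_n(\cdot\,;I)$ and $I_s:=p_s^{-1}(I)$. Let $G_s$ denote $p_s$ in the coordinate $x$.

*Step 1: Bounded distortion.* For each row, $G'-1$ is a rational function of $z$ that is finite and positive on $(0,1)$. Its logarithmic derivative has at most simple poles at $0$ and $1$. Hence $|G''|\le C(G'-1)$. Since $G'\ge1$, for $x<x'$ we get
$$
|\ln G'(x')-\ln G'(x)|\le C\big[(G(x')-G(x))-(x'-x)\big].
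$$
The right side telescopes along a word. With the same $C$ for all words,
$$
|\ln G_s'(x')-\ln G_s'(x)|\le C\,|G_s(x')-G_s(x)|. \tag{8}
$$

*Step 2: The lengths of the $I_s$ tend to zero as $|s|\to\infty$.* Otherwise a fixed nondegenerate interval lies in $I_s$ for arbitrarily long words $s$. Its images under the prefixes of $s$ have non-decreasing $\omega$-lengths, bounded by $\omega(I)$.

A step that lowers a left endpoint lying in $(0,1/2]$ uses a row with $g'(0)=0$. For such a row, $G'$ tends to a value of at least $2$ as $z\to0$. The step therefore multiplies the $\omega$-length by at least a fixed factor greater than one, so there are boundedly many such steps. Since $g(z)\ge z^\ell$, the images stay away from $0$. In the same way they stay away from $1$. On a compact subinterval every row expands by a fixed factor, so $|s|$ is bounded. This is a contradiction.

*Step 3: The typical rate.* Let $\bar\rho(z):=\limsup P_n(z)^{1/n}$. Since $P_{n+1}=TP_n$, the set $A=\{\bar\rho\le c\}$ satisfies $1_A\le1_A\circ g_i$ for all $i$. Put $H(z):=\int_0^z1_A$. From $\sum_i g_i'=\ell$ we get $(TH)'\ge H'$ almost everywhere.

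The functions $TH$ and $H$ agree at $0$ and $1$, so $TH=H$. Polarization now gives $H(z)=zH(1)$. Thus $A$ is null or conull, and $\bar\rho$ equals a constant $\rho$ almost everywhere.

Group the words by their sequences of classes. Subadditivity of $t\mapsto t^\theta$ and (4) give $\int P_n^\theta\,d\omega\le\omega(I)\kappa(\theta)^{\theta n}$. By Borel–Cantelli,
$$
\rho\le\kappa(\theta). \tag{9}
$$

*Step 4: The average rate.* By (3), choose $z_0$ in the interior of $I$ and a word $s$ with $p_s(z_0)=z^*$. Let $w$ be a resonant word of length $t$. The inverse resonant maps contract the convex hull of $I\cup\{z^*\}$ uniformly toward $z^*$ in the coordinate $x$. Hence $I_{sw}\subset I$ for large $t$.

At $z_0$, the slope of $G_{sw}$ is $O(\Lambda^t)$. By (8), $\omega(I_{sw})\ge c\Lambda^{-t}$. Summing over $w$ gives, for all large $t$,
$$
\int_IP_t\,d\omega\ge c'\,(D/(\ell\Lambda))^t. \tag{10}
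$$

*Step 5: The contradiction.* Suppose that a set of positive measure obeys a scaling law on $I$. By Step 3, there are a compact $E\subset(0,1)$ of positive measure and constants $c_1,c_2>0$ such that
$$
c_1\rho^n\le P_n\le c_2\rho^n\quad\text{on }E\text{ for all large }n,
$$
with $\rho>0$. Fix $t$ and a small $\varepsilon>0$. Call $s$ *full* if $\omega(I_s\setminus E)\le\varepsilon\,\omega(I_s)$.

By Step 2 and the Lebesgue density theorem, almost every point of $E$ lies, for large $n$, only in those $I_s$ with $|s|=n$ that are full. Integrating the lower bound on $P_n$ gives, for large $n$,
$$
\ell^{-n}\sum_{s\text{ full},\,|s|=n}\omega(I_s)\ge\tfrac12c_1\rho^n\omega(E).
$$
By (8) and $P_t\le1$, there is a $c_3>0$, depending only on $K$ and $I$, such that every full word satisfies
$$
\int_{E\cap I_s}P_t\circ p_s\,d\omega\ge\omega(I_s)\Big(c_3\int_IP_t\,d\omega-\varepsilon\Big).
$$
Since $P_{n+t}=\ell^{-n}\sum_{|s|=n}P_t\circ p_s$, these bounds yield
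$$
c_2\rho^{n+t}\ge\tfrac12c_1\rho^n\Big(c_3\int_IP_t\,d\omega-\varepsilon\Big).
$$
Letting $\varepsilon\to0$ gives $\int_IP_t\,d\omega=O(\rho^t)$. This contradicts (9), (10) and $\kappa(\theta)<D/(\ell\Lambda)$. ∎

## Appendix C: Proof of Lemma 4

Choose an invertible $k\times k$ matrix uniformly at random. The coset of row $i$ has $2^{k-i}$ elements, each uniform on the nonzero vectors. A fixed set of $w$ erasures therefore makes row $i$ fail with probability at most $2^{w-i}$. By duality, the row succeeds with probability at most $2^{i-w-1}$.

Erase the positions in uniformly random order, and let $\tau_i$ be the number of erasures at which row $i$ first fails. The mean over matrices of $\mathbb P(|\tau_i-i|\ge t)$ is at most $2^{1-t}$. Markov's inequality and a union bound over $1\le i,t\le k$ give a matrix $A_k$ with
$$
\mathbb P(|\tau_i-i|\ge t)\le k^32^{-t}\quad\text{for all }i\text{ and all }t>0. \tag{11}
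$$
A trivial row would have uniformly distributed $\tau_i$, which (11) excludes for large $k$.

Let $\beta_w(z):=\mathbb P(\mathrm{Bin}(k,z)\ge w)$, so that $g_i=\mathbb E\,\beta_{\tau_i}$. With $j_w:=\min\{w,k+1-w\}$, we have for all $z$
$$
0\le\beta_w-\beta_{w+1}\le C/\sqrt{j_w},\qquad
\dot\beta_w\ge\sqrt{j_w/12}\,\min\{\beta_w,1-\beta_w\}. \tag{12}
$$
The first bound follows from Stirling's formula. For the second, view $\beta_w$ as a function of $x$. It is the distribution function of the logit of a $\mathrm{Beta}(w,k+1-w)$ variable. This logit has a log-concave density and variance
$$
V=\sum_{m\ge w}m^{-2}+\sum_{m\ge k+1-w}m^{-2}\le4/j_w.
$$
A log-concave density with variance $V$ and distribution function $\beta$ is at least $(3V)^{-1/2}\min\{\beta,1-\beta\}$ [16, Prop. 4.1].

Fix $i$ with $j\ge\sqrt k$, write $g=g_i$, and put $t:=\sqrt j/\ln k$. By (11), $\tau_i$ lies in the window $|w-i|<2t$ except with probability at most $e^{-t}/2$. In this window $j_w\ge j/2$, and the values $\beta_w(z)$ differ by $O(1/\ln k)$. So at each $z$ they are all at most $2/3$ or all at least $1/3$.

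If $e^{-t}\le g(z)\le1-e^{-t}$, averaging the second bound of (12) over the window gives
$$
\dot g\ge c\sqrt j\,\big(\min\{g,1-g\}-e^{-t}/2\big)\ge\tfrac c2\sqrt j\,g(1-g).
$$

Now let $g(z)<e^{-t}$. For any increasing event, $L(z):=\ln g(z)/\ln z$ is non-increasing [17, Thm. 2.38]. Differentiation gives $zg'/g\ge L$, so $G'\ge(1-z)L(z)$. For $z\ge1/k$ this is at least $t/(2\ln k)$. For $z<1/k$ the same bound follows from $L(z)\ge L(1/k)$ and
$$
g(1/k)\le e^{-t}/2+1/\lceil j/2\rceil!\le e^{-t}.
$$
The case $1-g(z)<e^{-t}$ is dual. This proves the bound on $\sigma(g_i)$. Summing it, and using $\sigma\ge1$ for the remaining $O(\sqrt k)$ rows, proves part 1.

For part 2, note that $1-g_i(1-z)=\mathbb E\,\beta_{k+1-\tau_i}(z)$. With probability $1-o(1)$, both $\tau_i$ and $k+1-\tau_i$ are within $O(\sqrt k/\ln k)$ of $k/2$. By (12), the difference in part 2 is $o(1)$, uniformly in $z$. ∎

## Appendix D: Proof of Proposition 3

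Fix $\eta:=\min\{\delta,1\}/2$ and let the integer $q$ tend to infinity. Put
$$
k:=q^2,\qquad r:=\lfloor q^{1-\eta}\rfloor,\qquad M:=\lfloor q^{1+7\eta}\rfloor,\qquad D:=r^2M.
$$

*A helper kernel.* Take two blocks $A_q$, two blocks $A_q^*$, and one block of size one. Form one bundle from row $i=\lfloor q/2\rfloor$ of each $A_q$, row $q+1-i$ of each $A_q^*$, and the single row. Use $B$ as its outer kernel, arranged as in Lemma 5. Leave all other rows as singleton bundles.

The resulting kernel $H$ has size $4q+1$, and $S(H)\le q^{1/2+o(1)}$. It has a distinguished row $y$ with
$$
y(1/2)=1/2,\qquad\sigma(y)\ge q^{1/2-o(1)}.
$$

*The blocks.* Take $r$ groups of $2M$ copies of $A_k$, $2r$ groups of $2M$ copies of $A_k^*$, and $D$ copies of $H$. The total size is
$$
\ell=6rMk+D(4q+1)=q^{4+6\eta+o(1)}.
$$
For $1\le t\le r$, put $i_t:=\lfloor k/2\rfloor+t$. Call row $i_t$ of $A_k$ and row $k+1-i_t$ of $A_k^*$ *central of type $t$*. Their polynomials $v_t$ and $w_t$ satisfy the hypotheses of Lemma 5 and have steepness at least $q^{1-o(1)}$.

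*The bundles.* There are three kinds.

(a) Bundle each non-central row of $A_k$ across all its copies, with outer kernel $A_{2rM}$. Do the same for $A_k^*$ with $A_{4rM}$, and for each non-distinguished row of $H$ with $A_D$.

(b) For $1\le\alpha,t\le r$, form a bundle from the type-$t$ rows of group $\alpha$ of $A_k$, the type-$t$ rows of group $\alpha+t$ of $A_k^*$, and the distinguished rows of $M$ unused helpers. Its outer kernel is itself built by Lemma 3. It consists of $M$ blocks $B$, each attached to rows with polynomials $v_t,w_t,w_t,v_t,y$. Rows $1,2,4,5$ are each bundled across these $M$ blocks with outer kernel $A_M$. The third rows are left unchanged, and we call them *resonant*.

(c) Bundle each remaining central row of $A_k^*$ across its own group, with outer kernel $A_{2M}$.

*The order.* The types occur in opposite orders in $A_k$ and $A_k^*$. We resolve this by staggering the groups, an idea used for universal polar codes in [18]. Give the type-$t$ rows of group $\alpha$ of $A_k$ the time $2\alpha+t$. Give those of group $\alpha'$ of $A_k^*$ the time $2\alpha'-t$.

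Within every block, time increases with the row index. Within a bundle of kind (b), the two times agree. Order the bundles of kinds (b) and (c) by time. Place the bundles of kind (a) before or after all of these, as their row indices require. Lemma 3 now defines a kernel $K$.

*The estimates.* There are $D=q^{3+5\eta+o(1)}$ resonant rows. They form $r$ classes of $rM=q^{2+6\eta+o(1)}$ rows with equal polynomials. By Lemma 5, they fix $1/2$ and have steepness at least $q^{1-o(1)}$.

The failure of a resonant row depends on at most $4k+4q+1=(2q+1)^2$ positions. By Cauchy–Schwarz, the probability of an event of $m$ independent bits has derivative at most $\sqrt m$ at $1/2$. We may therefore take $\Lambda=2q+1$.

Every other polynomial of $K$ is a composition with a row of some $A_m$. Hence $K$ has no trivial row. By (4) and Lemma 2, the non-resonant rows contribute at most the following amounts to $S(K)$:
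$$
\begin{aligned}
\text{(a)}\quad&S(A_k)\big(S(A_{2rM})+S(A_{4rM})\big)+S(H)S(A_D)\le q^{2+3\eta+o(1)},\\
\text{(b)}\quad&4r^2S(A_M)\,q^{-1/2+o(1)}\le q^{2+3\eta/2+o(1)},\\
\text{(c)}\quad&2r^2S(A_{2M})\,q^{-1+o(1)}\le q^{3/2+3\eta/2+o(1)}.
\end{aligned}
$$
Treating these rows as singleton classes gives
$$
(\ell\kappa(\theta))^\theta\le q^{\theta(2+6\eta)-\eta+o(1)}+q^{2+3\eta+o(1)}.
$$
For $\theta=1$ and for $\theta_0:=(2+4\eta)/(2+6\eta)<1$, we obtain
$$
\kappa(1)\le q^{-2-\eta+o(1)},\qquad\kappa(\theta_0)\le q^{-2-\eta/\theta_0+o(1)}.
$$
On the other hand,
$$
D/\ell=q^{-1-\eta+o(1)},\qquad D/(\ell\Lambda)=q^{-2-\eta+o(1)}.
$$
For large $q$, all hypotheses of Proposition 2 hold, including that of part 4. Moreover,
$$
e(\kappa(1))\le\frac{4+6\eta}{2+\eta}+o(1)<2+\delta,\qquad
e(D/\ell)=\frac{4+6\eta}{1+\eta}+o(1)>4.
$$
The last inequality also says $\log_\ell D>3/4$. All four claims now follow from Propositions 1 and 2 and Lemma 1. ∎

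## Appendix E: Proof of Proposition 4

Write $0$ and $1$ for Arıkan's worse and better transforms. A uniformly random row of $K_u$ applies the word $10$ with probability $1/4$. Otherwise it applies one of $00,01,11$, followed by $2u$ uniform digits. Each synthetic channel is thus $W^s$ for a binary word $s=s_1\cdots s_t$. Let $W_j$ be the channel after $j$ digits.

Under the all-zero input, let $\xi$ be the posterior mean of the $\pm1$-valued input of a symmetric channel. Put $Q:=\mathbb E\xi=\mathbb E\xi^2$. In this appendix, $I$ denotes capacity and $Z$ the Bhattacharyya parameter. We use the standard relations
$$
Q/2\le I\le Q,\qquad Z^2\le1-Q\le1-I\le Z,
$$
together with $Z(W^1)=Z(W)^2$, $Z(W^0)\le2Z(W)$, $Q(W^0)=Q(W)^2$ and $I(W^1)\le2I(W)$.

*A steepness bound.* The posterior mean $\Xi$ of $W^s$ is computed on a binary tree with independent leaves. A digit $0$ combines two values into $\xi_1\xi_2$, and a digit $1$ combines them into $(\xi_1+\xi_2)/(1+\xi_1\xi_2)$. Let $\mathcal E_j$ be the sum, over the nodes at level $j$, of the expected variance of $\Xi$ given the other nodes at that level. Then $\mathcal E_t=Q(1-Q)$, where $Q=Q(W^s)$. Efron–Stein gives $\mathcal E_{j-1}\ge\mathcal E_j$. Relating this variance to influences follows an idea of Reeves and Pfister [19].

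We claim that, if $s_j=0$, then
$$
\mathcal E_{j-1}\ge\big(1+Z(W_{j-1})^2/16\big)\,\mathcal E_j. \tag{13}
$$
Fix the other nodes at level $j$. Then $\Xi=\varphi(\xi_1\xi_2)$ for a monotone $\varphi$. Let $V$ be its variance, and let $\xi_2'$ be an independent copy of $\xi_2$. The two-variable Efron–Stein decomposition reads
$$
\mathbb E\operatorname{Var}_{\xi_1}\Xi+\mathbb E\operatorname{Var}_{\xi_2}\Xi
=V+\tfrac12\,\mathbb E\operatorname{Var}_{\xi_1}\big[\varphi(\xi_1\xi_2)-\varphi(\xi_1\xi_2')\big].
$$
When $\xi_2\xi_2'\le0$, the two functions of $\xi_1$ are monotone in opposite directions, so their covariance is non-positive. Given $\xi_2$, this event has probability at least the bit error probability of $W_{j-1}$, which is at least $Z(W_{j-1})^2/4$. Also $\mathbb E\operatorname{Var}_{\xi_1}\Xi\ge V/2$ by symmetry. This proves (13).

Next, on compact parameter intervals,
$$
|Q'|\ge c\,\mathcal E_0, \tag{14}
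$$
with $c>0$ independent of $s$.

For $\mathrm{BSC}(p)$, erase each output with probability $\varepsilon$ and replace the erasures by coin flips. This produces $\mathrm{BSC}(p+\varepsilon(1/2-p))$. Data processing and orthogonality of conditional expectations give
$$
-(1/2-p)\,Q'\ge\sum_i\mathbb E(\Xi-\Xi_{\sim i})^2\ge\mathcal E_0,
$$
where $\Xi_{\sim i}$ is the posterior mean without output $i$.

For the Gaussian channel with signal-to-noise ratio $v$ and unit noise variance, let $C_i$ be the posterior covariance of the input and the $i$th transmitted symbol. The filtering equation [20] gives $Q'=\sum_i\mathbb EC_i^2$. The derivative of $\Xi$ in output $i$ is $\sqrt v\,C_i$, so the Gaussian Poincaré inequality gives $\mathcal E_0\le vQ'$. In both cases, symmetry lets us evaluate the expectations under the all-zero input.

*Almost every parameter.* Put $L_t:=\ln(N/P_e)$. Going backward, put $L_{j-1}:=L_j/2$ if $s_j=1$, and $L_{j-1}:=L_j+1$ if $s_j=0$. Whenever $Z(W^s)\ge P_e/N$, we have $Z(W_j)\ge e^{-L_j}$ for all $j$. By (13) and (14), we then have
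$$
|Q'|\ge c\,\Pi_s\,Q(1-Q),\qquad\Pi_s:=\prod_{j:\,s_j=0}\big(1+e^{-2L_{j-1}}/16\big). \tag{15}
$$

Read $s$ backward and track $Y:=(A+L)/\Pi$, where $\Pi$ is the product accumulated so far and $A\ge2$ is a large constant. Consider reading either one uniform digit or the word $10$.

- If $L\ge4$, the expected new value of $L$ is at most $7L/8$.
- If $L<4$, the digit $0$ multiplies $\Pi$ by at least $1+e^{-10}/16$, while $A+L$ grows by a factor of at most $1+1/A$.

For large $A$, both operations therefore multiply $Y$ in expectation by at most $1-c_0$, for some $c_0>0$. Any two digits multiply $Y$ by at most $2$. A random row of $K_u$ thus multiplies it in expectation by at most
$$
\rho:=\tfrac14(1-c_0)+\tfrac32(1-c_0)^{2u}.
$$
For large $u$ we have $\rho<1/4$, and $\mathbb E[1/\Pi_s]=O(n\rho^n)$.

As in Lemma 1, the gap is at most
$$
\tilde\Gamma_n:=\mathbb E\big[Q(W^s)\,1\{Z(W^s)\ge P_e/N\}\big].
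$$
On the indicated event, $1-Q\ge(P_e/N)^2$. Since $Q$ is monotone in the parameter, (15) bounds the integral of the term for $s$ over a compact parameter interval by $O(n/\Pi_s)$. Hence $\int\tilde\Gamma_n=O(n^2\rho^n)$, and $\overline\mu\le\mu_0:=e(\rho)<u+1$ almost everywhere. The functions $\tilde\Gamma_n$ are upper semicontinuous, so the $G_\delta$ argument of Appendix B also gives $\underline\mu\le\mu_0$ on a residual set.

*A dense set of parameters.* The word $10$ maps $Z$ to at most $2Z^2$ and $Q$ to at most $16Q^2$. Fix a compact parameter interval with nonempty interior. By polarization [2], some word of kernel rows makes the channel nearly perfect at one end and nearly useless at the other.

Follow that word by repetitions of $10$. Consider the parameters for which some iterate has $Z<1/2$, and those for which some iterate has $Q<1/16$. Both sets are relatively open and nonempty. They are disjoint, since the iterates become perfect on the first set and useless on the second. By connectedness, some parameter belongs to neither.

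At this parameter, all iterates have capacity bounded away from $0$ and $1$. As in Lemma 1,
$$
\gamma_n\ge\mathbb E\min\{I(W^s),1-I(W^s)\}-2/N\ge c\,4^{-n}-2/N.
$$
Thus $\underline\mu\ge e(1/4)=u+1$ on a dense set. The expectation is continuous in the parameter, so the $G_\delta$ argument gives $\overline\mu\ge u+1$ on a residual set. On the intersection of the two residual sets, the exponent does not exist. ∎
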